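# The typical complexity of a spin glass model for generative adversarial networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baskerville, Keating, Mezzadri and Najnudel modelled a generative adversarial network by two interacting spherical spin glasses and studied the mean number of its critical points. We determine the number present in a typical realisation. For a sufficiently deep generator we obtain its exponential growth rate at all values of the two losses, both for all critical points and for local Nash equilibria. The rate equals that of the mean up to an explicit threshold and is strictly smaller beyond it. Our formula is an upper bound at all depths $p,q\ge3$. It shows that local Nash equilibria can be exponentially numerous on average and yet absent with high probability.

## 1 Introduction

Spherical spin glasses entered the study of neural network loss surfaces through [Cho+15], which drew on the Kac-Rice calculations of [ABČ13]. The adversarial setting was taken up in [BKMN21], where a discriminator and a generator minimise two coupled spin glass losses, each over its own sphere. The main theorem of that paper gives the exponential asymptotics of the Kac-Rice integral for $\mathbb EC_N$, the mean number of joint critical points with losses below given levels. Conclusions about training are then drawn from the region in which this mean is exponentially large.

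Mean counts are now well understood. The determinants that arise are covered by [BBM22], bipartite models by [McK24], and general multi-species models by [HS23]. A mean can, however, be dominated by rare realisations [AB13]. For a single pure spin glass this is excluded by the second moment calculations of [Sub17a, SZ21]. The closest result on a product of spheres is [Kiv23], which matches the first two moments on the exponential scale for the pure bipartite model with $p,q\ge97$, at energies below the threshold. In these works the typical and mean counts agree. Where they differ, the formulae we know of for the typical count come from the non-rigorous replica method [KK23, LLR26].

We show that the two counts differ in the adversarial model, and we compute both. Let $\Sigma(a,b)$ be the growth rate of the mean number of critical points at which the two underlying spin glasses take the values $a$ and $b$. The typical rate is
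$$\Sigma^{\rm typ}(a,b)=\Sigma(a,b)-\kappa I(a/\sqrt\kappa),$$
where $\kappa$ is the discriminator's share of the weights and $I$ is the supremum of an elementary function of one variable. The function $I$ vanishes on an explicit interval, is positive outside it, and becomes infinite at the $p$-spin ground state energy. Theorem 6.2 proves the upper bound for all parameters, and convergence in probability when the generator depth $q$ is large. It covers critical points whose Hessian has no spectral gap, as well as local Nash equilibria, which are saddles of extensive index.

As in the generalised random energy model [Der85], the correction arises because the generator's entropy cannot pay for a rare event involving the discriminator alone. For the upper bound we estimate the probability that a critical point is compatible with the true ground state. This is a Kac-Rice calculation of the kind used for topologically trivial landscapes in [FL14, BČNS22]. For the lower bound we count critical points in a band around the ground state, following the picture of the Gibbs measure in [Sub17b], by a conditional second moment method. A key step is a comparison between the two-point and one-point Kac-Rice exponents (Lemma 5.2). An analytic comparison in this spirit was proposed for a single sphere in [BS22], whose results we do not use.

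Section 2 defines the model and Section 3 computes the mean complexity. Section 4 introduces $I$, and Section 5 contains the estimates for pairs of critical points. The main theorem is proved in Section 6, its consequences are given in Section 7, and Section 8 describes what remains open.

## 2 The interacting spin glass model

Fix integers $p,q\ge3$, a noise scale $\sigma>0$ and $\kappa\in(0,1)$. Put $\kappa_1=\kappa$, $\kappa_2=\kappa'=1-\kappa$, $N_D=[\kappa N]$ and $N_G=[\kappa'N]$. The weights $w=(x,y)$ lie in the product of the unit spheres of $\mathbb R^{N_D}$ and $\mathbb R^{N_G}$. With independent standard Gaussian coefficients, let
$$\ell^{(D)}=\sum J_{i_1\dots i_p}\,x_{i_1}\cdots x_{i_p},\qquad \ell^{(G)}=\sum J'_{i_1\dots i_pj_1\dots j_q}\,x_{i_1}\cdots x_{i_p}y_{j_1}\cdots y_{j_q}.$$
The losses are $L^{(D)}=\ell^{(D)}-\sigma\ell^{(G)}$ and $L^{(G)}=\sigma\ell^{(G)}$. Let $C_N$ count the points with
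$$\nabla_xL^{(D)}=0,\qquad\nabla_yL^{(G)}=0,\qquad L^{(D)}<\sqrt Nu_D,\qquad L^{(G)}<\sqrt Nu_G .$$
Let $C_{N,k_D,k_G}$ count those at which $\nabla_x^2L^{(D)}$ and $\nabla^2_yL^{(G)}$ have $k_D$ and $k_G$ negative eigenvalues. Thus $C_{N,0,0}$ counts local Nash equilibria.

These are the definitions (2)–(8) of [BKMN21]. They give $\ell^{(G)}$ the covariance $(x\cdot x')^p(y\cdot y')^q$, whereas the calculation there proceeds, from its equation (19), with $(x\cdot x'+y\cdot y')^{p+q}$. We follow the definitions, and therefore recompute the mean as well.

Write
$$f=-\ell^{(D)}/\sqrt N,\qquad g=\ell^{(G)}/\sqrt N,\qquad F=f+\sigma g,\qquad S=1+\sigma^2,\qquad\varpi=\sigma^2/S.$$
Then $C_N$ counts the critical points of $F$ at which $(f,g)$ lies in
$$\mathcal Q=\{(a,b):a+\sigma b>-u_D,\ \sigma b<u_G\}.$$
At a fixed point, the values of $f$ and $g$, their gradients, and the tangential parts of their Euclidean Hessians are independent. Set
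$$A=\begin{pmatrix}pS&0\\0&q\sigma^2\end{pmatrix},\qquad B=\begin{pmatrix}p(p-1)S&pq\sigma^2\\pq\sigma^2&q(q-1)\sigma^2\end{pmatrix},\qquad v=\begin{pmatrix}p(a+\sigma b)\\ q\sigma b\end{pmatrix}.$$
The entries of $\nabla F$ along the $i$-th sphere have variance $A_{ii}/N$. Given $(f,g)=(a,b)$, homogeneity shows that the Riemannian Hessian of $F$ is
$$H(v)=G-\operatorname{diag}(v_1\mathrm{Id},v_2\mathrm{Id}).$$
Here $G$ is symmetric with independent centred Gaussian entries, of variance $B_{ij}/N$ in block $(i,j)$, doubled on the diagonal. With $E_\infty(p)=2\sqrt{(p-1)/p}$, the limiting spectra of the two diagonal blocks have the signs required of a Nash equilibrium on
$$\mathcal W=\{(a,b):a+\sigma b>\sqrt{\kappa S}\,E_\infty(p),\ b<-\sqrt{\kappa'}E_\infty(q)\}.$$

Throughout, $\eta>0$ is a small tolerance, $\approx$ means equality to within $\eta$, and $o(1)$ denotes a quantity that vanishes when $N\to\infty$ and then $\eta\to0$. Constants $C$ do not depend on $N$. An event is *overwhelmingly likely* if its probability is at least $1-e^{-N/C}$ for large $N$. We use the Kac-Rice formulae for weighted counts of points and of pairs [AW09, Chapter 6].

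## 3 The Hessian determinant and the mean complexity

We need two results from random matrix theory. First, the spectral measure of $H(v)$ converges to a compactly supported measure $\mu_v$ [AEK19]. For $\delta>0$ it satisfies $\int(\mathrm i\delta-\lambda)^{-1}d\mu_v=m_1+m_2$, where $m$ is the solution with $\Im m_i<0$ of
$$v_i+\mathrm i\delta=\kappa_i/m_i+(Bm)_i.\tag{3.1}$$
Second, the sum of a fixed nonzero multiple of a normalised GOE matrix and any independent symmetric matrix has on average at most $CN\delta$ eigenvalues in an interval of length $\delta$ [APS+17]. In particular $\mu_v$ has a bounded density, and $\Psi(v)=\int\log|\lambda|\,d\mu_v$ is continuous.

The first identity in the next proof is essentially [HS23, Lemma 4.4]. We need the variational form because it provides an inequality for every admissible $\Lambda$.

**Lemma 3.1.** *For any symmetric $2\times2$ matrix $B$ with positive entries,*
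$$2\Psi(v)=-1+\min_{\Lambda=\operatorname{diag}(\ell_1,\ell_2)\succeq B}\Big\{\sum_i\kappa_i\log(\kappa_i\ell_i)+v^T(\Lambda+B)^{-1}v\Big\}.$$

*Proof.* We have
$$\int\log|\mathrm i\delta-\lambda|\,d\mu_v=\Re\Big[\sum_i(v_i+\mathrm i\delta)m_i-1-\sum_i\kappa_i\log\frac{m_i}{\kappa_i}-\frac12m^TBm\Big].$$
Indeed the bracket is stationary in $m$, so the two sides have the same derivative in $\delta$, and their difference vanishes as $\delta\to\infty$.

Put $\ell_i=\kappa_i/|m_i|^2$. The imaginary part of (3.1) says that $\Lambda-B$ maps the positive vector $-\Im m$ to a positive vector, so $\Lambda\succ B$ by Perron-Frobenius. Hence $m$ has a limit point as $\delta\to0$, which satisfies
$$v=\Lambda\bar m+Bm,\qquad\ell_i|m_i|^2=\kappa_i,\qquad\Lambda\succeq B.\tag{3.2}$$
Thus $(\Lambda+B)\Re m=v$ and $(\Lambda-B)\Im m=0$. Substituting shows that $2\Psi(v)$ equals the stated expression at this $\Lambda$.

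The minimum is attained. The Lagrange conditions at a minimiser are exactly (3.2), with $\Re m=(\Lambda+B)^{-1}v$ and $\Im m\in\ker(\Lambda-B)$. It remains to see that (3.2) determines $\Lambda$. If $m\ne m'$ are two solutions, subtracting the equations gives
$$\sqrt{\ell_i\ell_i'}\,|m_i-m_i'|\le\sum_jB_{ij}|m_j-m'_j|,$$
and so $\prod_i(\sqrt{\ell_i\ell'_i}-B_{ii})\le B_{12}^2$. But $\sqrt{\ell_i\ell_i'}-B_{ii}\ge\sqrt{(\ell_i-B_{ii})(\ell_i'-B_{ii})}$, strictly unless $\ell_i=\ell_i'$. Since $\Lambda,\Lambda'\succeq B$, this forces $\Lambda=\Lambda'$. ∎

The ensemble in the main theorem of [BKMN21] has the form $H(v)$, so the lemma also replaces the numerical quadrature used there.

**Lemma 3.2.** *Let the symmetric matrix $\tilde H$ differ by bounded rank from $H(v')$, where $v'=v+o(1)$ may be random.*

*(a) If every moment of $\|\tilde H\|$ grows at most polynomially in $N$, then $\mathbb E|\det\tilde H|^k\le e^{kN(\Psi(v)+o(1))}$ for each fixed $k$.*

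*(b) Suppose that, given a $\sigma$-field $\mathcal F$, the matrix $\tilde H$ is a fixed nonzero multiple of a GOE matrix plus an independent matrix. Then $\mathbb E[|\det\tilde H|\mid\mathcal F]\ge e^{N(\Psi(v)-o(1))}$ outside an event of probability $e^{-N^2/C}$.*

*Proof.* This is the standard argument of [BBM22]. For (a), bound $\log|\lambda|$ by $l(\lambda)=\log\max(|\lambda|,\delta)$. Interlacing and Weyl's inequality replace $\operatorname{Tr}l(\tilde H)$ by $\operatorname{Tr}l(H(v))$, at the cost of $No(1)$ and a multiple of the logarithm of the norms. The latter trace is an $O(1/\delta)$-Lipschitz function of standard Gaussians. Gaussian concentration, followed by $\delta\to0$, gives (a).

For (b), also truncate $l$ above at $\log(1/\delta)$. Jensen's inequality and the eigenvalue count quoted above give
$$\log\mathbb E[|\det\tilde H|\mid\mathcal F]\ge\mathbb E[\operatorname{Tr}l(\tilde H)\mid\mathcal F]-C\delta N,$$
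and the same concentration applies. ∎

For $z=(z_1,z_2)$ put $A_z=A\operatorname{diag}(z)$, and define
$$R(z)=v^T(A_z+B)^{-1}v,\qquad U(z)=\kappa\log z_1+\kappa'\log z_2+R(z),$$
$$\mathcal D=\{z:A_z\succeq B\}=\{z:z_1>p-1,\ (z_1-p+1)(z_2-q+1)\ge pq\varpi\},$$
$$\Omega=\min_{\mathcal D}U,\qquad\Sigma(a,b)=\tfrac12\big(\Omega-a^2-b^2\big).\tag{3.3}$$

**Lemma 3.3.** *As $N\to\infty$, $N^{-1}\log\mathbb EC_N\to\sup_{\mathcal Q}\Sigma$ and $N^{-1}\log\mathbb EC_{N,0,0}\to\sup_{\mathcal Q\cap\mathcal W}\Sigma$.*

*Proof.* The volume of the weight space times the density of $\nabla F$ at zero is $e^{N(K_0+o(1))}$, where $2K_0=1-\sum_i\kappa_i\log(\kappa_iA_{ii})$. Lemma 3.1 gives $K_0+\Psi(v)=\Omega/2$. The first limit follows from Kac-Rice and Lemma 3.2, large values of $(a,b)$ being negligible by Gaussian tails.

For $(a,b)\in\mathcal W$ the indices are overwhelmingly likely to be $(0,0)$. At positive distance from $\mathcal W$, bounded indices have probability at most $e^{-N^2/C}$, by concentration of the spectral measures of the diagonal blocks. Cauchy-Schwarz and Lemma 3.2(a) now give the second limit. ∎

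## 4 The constraint imposed by the ground state

The function
$$\psi(z)=\log z-\frac{(z-1)(z+p-1)}{pz}$$
vanishes at $1$, increases on $(1,p-1)$ and then decreases to $-\infty$. Let $z_0>p-1$ be its other zero, and put
$$m_0=(pz_0)^{-1/2},\qquad E_0=m_0(z_0+p-1),\qquad\tau=(p-1)/z_0 .$$
The mean complexity of the pure $p$-spin model vanishes at $E_0$ [ABČ13], and $\max f\to\sqrt\kappa E_0$ in probability [Sub17a, Appendix IV]. Differentiation shows that
$$E_0^2=\min_{z>1}\frac{z+p-1}{z-1}\log z.\tag{4.1}$$
We shall also use
$$\tau\le5/7\ \text{ for }p=3,\qquad\tau\le2/3\ \text{ for }p\ge4.\tag{4.2}$$
The first bound holds because $\psi(2.8)=\log2.8-\frac{36}{35}>0$. The second holds because $\psi(\frac32(p-1))=\log(\frac32(p-1))-\frac52+\frac{25}{6p}$ is positive at $p=4$ and increases with $p$.

For $0<c<1$ let
$$\epsilon=1-c^2,\qquad\chi=\frac{c^{2p-2}}S,\qquad\zeta=\frac{1-\chi}\epsilon,\qquad Y=\frac\zeta{z_0},\qquad V=1-c^{2p}-p\chi\epsilon,$$
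and define
$$I_c(u)=\frac{\big(c^p|u|-m_0(z_0-1+p\chi)\big)_+^2}{2V}-\frac{Y-1-\log Y}2,\qquad I(u)=\sup_{0<c<1}I_c(u).\tag{4.3}$$
As $c$ runs from $0$ to $1$, $Y$ increases from $1/z_0$ to $\infty$. Let $c_*$ be the point at which $Y=1$, and put
$$u_*=c_*^{-p}\,m_0\big(z_0-1+pc_*^{2p-2}/S\big).$$
Taking $c=c_*$ shows that $I\ge0$, and that $I(u)>0$ for $|u|>u_*$.

As $c\to1$ we have $V=p\epsilon(1-\chi)+O(\epsilon^2)$, so the first term of $I_c(E_0)$ is $Y/2+O(1)$. It follows that $I$ is infinite for $|u|\ge E_0$, and in the same way that it is finite for $|u|<E_0$. Being convex and lower semicontinuous, $I$ is continuous as a map into $[0,\infty]$.

**Lemma 4.1.** *Fix $x$. Change the law of $f$ so that $f(x)=\sqrt\kappa u+o(1)$ and the entries of $\nabla f(x)$ have variance $p\varpi/N$, keeping the conditional law of $f$ given these data. Then, for every $c\in(0,1)$,*
$$\mathbb P\big(\max|f|\le\sqrt\kappa E_0+\eta\big)\le e^{-N(\kappa I_c(u)-o(1))}.$$

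*Proof.* Assume $u\ge0$, divide $f$ by $\sqrt\kappa$ and put $n=\kappa N$. On the sphere $\{x':x'\cdot x=c\}$, rescaled to radius one, the field is $c^pu+o(1)+\tilde f$. Here $\tilde f$ is centred with covariance $\xi(t)/n$, where
$$\xi(t)=(c^2+\epsilon t)^p-c^{2p}-p\chi\epsilon t .$$
At $t=1$ we have $\xi=V$, $\xi'=p\epsilon(1-\chi)$ and $\xi''=p(p-1)\epsilon^2$. The global maximum of $\tilde f$ is a local maximum. So for $\theta\ge0$ the probability in question is at most
$$e^{n\theta(E_0-c^pu+o(1))}\ \mathbb E\sum_{\text{local maxima}}e^{-n\theta\tilde f}.$$

The Hessian of $\tilde f$ is a GOE matrix with off-diagonal variance $\xi''/n$, shifted by the independent radial derivative $\mu$. Moreover $n\operatorname{Var}\mu=\xi'+\xi''$ and $n\operatorname{Cov}(\tilde f,\mu)=\xi'$. Values of $\mu$ below $2\sqrt{\xi''}-o(1)$ produce a local maximum with superexponentially small probability, and large $|\mu|$ are negligible. For $\mu\ge2\sqrt{\xi''}$, the logarithmic potential of the semicircle law is
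$$\min_{0<m\le1/\sqrt{\xi''}}\big(\mu m-1-\log m-\tfrac12\xi''m^2\big).$$
Take $m=m_0/\epsilon$, for which $\xi''m^2=\tau<1$ and $\xi'm^2=Y$. By Kac-Rice, the expected sum has exponential rate at most
$$\frac{1-\log\xi'}2-1-\log m-\frac{\xi''m^2}2+\frac n2\operatorname{Var}(m\mu-\theta\tilde f)=\frac{\theta^2V}2-\theta pm_0(1-\chi)+\frac{Y-1-\log Y}2 .$$
Since $E_0-pm_0(1-\chi)=m_0(z_0-1+p\chi)$, optimising over $\theta\ge0$ proves the lemma. ∎

## 5 Kac-Rice formulae for pairs of critical points

Fix $(a,b)$ with $0\le u:=a/\sqrt\kappa<E_0$. We look for critical points in one of two settings. In both, $F$ is a constant plus $\sum_k\gamma_kh_k(\hat x,y)$, where $\hat x$ is a unit vector and $k=(k_1,k_2)$. The fields $h_k$ are independent, with covariance $(\hat x\cdot\hat x')^{k_1}(y\cdot y')^{k_2}/N$. Each is assigned a target value $\phi_k$.

### 5.1 The sphere and the band

**Setting I** ($u\le u_*$). Take $\hat x=x$, $h_{(p,0)}=f$ and $h_{(p,q)}=g$, with targets $a$ and $b$. Put $\epsilon=\zeta=1$ and $\chi=I_\circ=0$. In this setting "the band" means the whole sphere.

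**Setting II** ($u_*\le u<E_0$). Choose $c\in[c_*,1)$ such that
$$c^pu=m_0(z_0-1+p\chi)+\theta V,\qquad\text{where }\theta=\frac{m_0}\epsilon\Big(1-\frac1Y\Big).\tag{5.1}$$
This is possible because (5.1) gives $u=u_*$ at $c=c_*$ and $u\to E_0$ as $c\to1$. For $u=u_*$ we take $c=c_*$. Put $I_\circ=I_c(u)$.

Fix $x_0$, and condition on $\nabla f(x_0)=0$ and on a value $f(x_0)$ within $\eta_0$ of $\sqrt\kappa E_0$, where $\eta_0$ is arbitrarily small compared with $\eta$. The band is $\{|x\cdot x_0-c|\le e^{-\sqrt N}\}$. Writing $x=cx_0+\sqrt\epsilon\,\hat x$ and $\xi_j=\binom pjc^{2(p-j)}\epsilon^j$, we have
$$f=c^pf(x_0)+\sum_{j=2}^p\sqrt{\xi_j}\,h_{(j,0)},\qquad g=\sum_{j=0}^p\sqrt{\xi_j}\,h_{(j,q)}.$$
The variation of $c$ across the band is smaller than any power of $N$, and we suppress it. The targets are
$$\phi_{(j,0)}=\sqrt{\kappa\xi_j}\,\beta_j,\qquad\phi_{(j,q)}=\sqrt{\xi_j}\,\big(b+\sqrt\kappa\,\sigma\lambda(j-p\epsilon)\big),$$
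where
$$\beta_j=\beta_1+(j-1)\lambda,\qquad\beta_1=\frac{m_0}{c^{p-2}\epsilon},\qquad\lambda=\frac{c^{p-2}m_0}{S\epsilon Y}.$$
They satisfy
$$c^pE_0+\sum_{j\ge2}\xi_j\beta_j=u,\qquad\sum_kk\,\gamma_k\phi_k=(\epsilon v_1,v_2),\qquad|\phi|^2+\kappa\log\zeta=a^2+b^2+2\kappa I_\circ.\tag{5.2}$$

To check (5.2), note that $(\xi_j)$ is a binomial law with mean $p\epsilon$ and variance $p\epsilon c^2$. The definitions and (5.1) give
$$Sc^2\lambda=c^p\Big(\frac{m_0}\epsilon-\theta\Big),\quad\xi_1\beta_1=pc^pm_0,\quad c^p\beta_0=m_0(z_0-1)+\theta,\quad\sum_{j\ge0}\xi_j\beta_j=u+c^p\theta.$$
The first two identities in (5.2) follow on removing the terms $j=0,1$ from the full sums. For the third, (5.1) and $\psi(z_0)=0$ give
$$\begin{aligned}\frac{|\phi|^2-b^2}\kappa&=(u+c^p\theta)^2+S\lambda^2p\epsilon c^2-(c^p\beta_0)^2-pm_0^2c^2/\epsilon\\&=u^2+\theta^2V-m_0^2(z_0-1)^2-pm_0^2(\zeta-1)\\&=u^2+\theta^2V-\log z_0-(Y-1).\end{aligned}$$

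The last two identities in (5.2) also hold in Setting I. In both settings put
$$\Sigma_\circ=\Sigma(a,b)-\kappa I_\circ=\tfrac12\big(\Omega-\kappa\log\zeta-|\phi|^2\big).$$
This is at least $\Sigma^{\rm typ}(a,b)=\Sigma(a,b)-\kappa I(u)$.

The conditioning in Setting II is removed by the following *transfer principle*: a rotation invariant property of $f$ that is overwhelmingly likely in Setting II, uniformly in $f(x_0)$, has unconditioned probability tending to one. Indeed, with probability tending to one $f$ has a critical value within $\eta_0$ of $\sqrt\kappa E_0$. By Kac-Rice and Cauchy-Schwarz, the expected number of such critical points on the event that the property fails is at most $e^{N\delta-N/2C}$. Here $\delta\to0$ with $\eta_0$, because the mean complexity vanishes at $E_0$.

Let $\mathcal A$ be the set of $x$ in the band with $h_k\approx\phi_k$ for every component of $f$. With $dx$ the uniform probability measure, define
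$$W(x)=\varpi^{-(N_D-1)/2}\exp\Big(-\frac{N|\nabla f(x)|^2}{2p\sigma^2}\Big),\qquad Z=\int_{\mathcal A}W(x)\,dx.$$
Thus $W(x)$ is the density of $\nabla_xF$ at zero given $f$, divided by that density in the unconditioned model.

In Setting II, the derivative of $F$ along the meridian towards $x_0$ is proportional to $p\epsilon F-\sum_kk_1\gamma_kh_k$. By (5.2) it is $o(1)$ when $h=\phi$. The part of $\sum_k\phi_kh_k$ coming from $g$ is $bg$ plus a multiple of the meridian derivative of $g$. Hence, in either setting,
$$x\in\mathcal A,\quad\nabla_xF(w)=0,\quad g(w)\approx b\quad\Longrightarrow\quad\sum_k\phi_kh_k(w)=|\phi|^2+o(1).\tag{5.3}$$
The condition on $g(w)$ is unnecessary if $b=0$.

Let $\tilde{\mathbb P}$ be the law obtained by tilting by $\exp(N\sum_k\phi_kh_k(w))$ and then conditioning on $\nabla F(w)=0$. Under it, $h_k(w)$ has mean $\phi_k+o(1)$ and variance at most $1/N$, and $x\in\mathcal A$ with probability tending to one. The law of $f$ under $\tilde{\mathbb P}$ does not depend on $b$. The volume of the band and the reduced variance of the gradient together contribute a factor $\zeta^{-N_D/2}e^{o(N)}$. So (5.2), (5.3) and Lemma 3.2(a) give, for a property $\mathcal B$ of $(f,x)$ or of $(f,g,w)$ respectively,
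$$\mathbb E\int_{\mathcal A}W\,1_{\mathcal B}\,dx=e^{-N(a^2/2+\kappa I_\circ+o(1))}\,\tilde{\mathbb P}(x\in\mathcal A,\ \mathcal B),\tag{5.4}$$
$$\mathbb E\#\{w:\nabla F=0,\ x\in\mathcal A,\ g\approx b,\ \mathcal B\}\le e^{N(\Sigma_\circ+o(1))}\,\tilde{\mathbb P}(\mathcal B)^{1/2}.\tag{5.5}$$
The probabilities on the right are averaged over $w$ with $x$ in the band.

### 5.2 The two-point exponent

For two points put $t=t_1=\hat x\cdot\hat x'$, $s=t_2=y\cdot y'$ and $\omega_k=t^{k_1}s^{k_2}$. Define
$$\hat A_i=\sum_kk_i\gamma_k^2,\qquad\rho_i=\frac1{\hat A_it_i}\sum_kk_i\gamma_k^2\omega_k .$$
Then $\hat A_1=\epsilon^2\zeta A_{11}$ and $\hat A_2=A_{22}$. With $r=1-\epsilon(1-t)$,
$$1-\rho_1=\frac{1-r^{p-1}(1-\varpi+\varpi s^q)}{1-\chi},\qquad\rho_2=r^ps^{q-1}.\tag{5.6}$$
For $0<t<1$ and $0\le s<1$ let
$$\Phi(t,s)=\sum_i\frac{\kappa_i}2\log\frac{1-t_i^2}{1-\rho_i^2}+\inf_{\delta}\Big\{\sum_k\frac{\omega_k}{1+\omega_k}(\phi_k-\gamma_k\,k\cdot\delta)^2+\sum_i\hat A_i\delta_i^2\,\frac{t_i(t_i-\rho_i)}{1-t_i^2}\Big\}.$$
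The infimum is over $\delta\in\mathbb R^2$ with $|t_i\delta_i|\le C_0$. The constant $C_0$ is independent of $t$ and $s$, and large enough to admit the choices made below.

**Lemma 5.1.** *(a) Let $s_0>0$. Consider pairs of critical points in the band, at distance at least $N^{-4}$, with $h=\phi+o(1)$ at both points, $t\ge-\eta$ and $s\ge s_0$. Their expected number is at most $\exp N\big(2\Sigma_\circ+\sup_{s\ge s_0}\Phi+o(1)\big)$.*

*(b) $\mathbb EZ^2\le(\mathbb EZ)^2\exp N\big(\sup_t\Phi(t,0)+o(1)\big)$.*

*Proof.* (a) The covariance matrix of $(\nabla F(w),\nabla F(w'))$ has least eigenvalue at least $N^{-C}$. This already holds for $g$. Since $p,q\ge3$, any first order jet at $w$ is attained by a form of bidegree $(p,q)$ divisible by the square of a linear form vanishing at $w'$, with coefficients polynomial in the inverse distance.

Outside a bounded number of directions, the entries of the two gradients form independent pairs with correlation $\rho_i$. The overlaps have density $\prod_i(1-t_i^2)^{\kappa_iN/2+O(1)}$, up to a polynomial factor. So volume times the maximum of the gradient density contributes the exponent
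$$2K_0-\kappa\log\zeta+\sum_i\frac{\kappa_i}2\log\frac{1-t_i^2}{1-\rho_i^2}.$$
As $1-\rho_i\ge N^{-8}/C$, pairs with some $1-t_i<N^{-9}$ contribute superexponentially little, and we discard them.

In the coordinates $(w_1,w_2)=(\hat x,y)$, let
$$T(w,w')=\sum_k\alpha_kh_k(w)-\sum_i\frac{t_i\delta_i}{1-t_i^2}\,\nabla_iF(w)\cdot(w_i'-t_iw_i),\qquad\Xi=N\big(T(w,w')+T(w',w)\big).$$
Differentiating the covariances gives
$$\frac{\operatorname{Var}\Xi}{2N}=|\alpha|^2+\sum_k\omega_k(\alpha_k-\gamma_k\,k\cdot\delta)^2+\sum_i\hat A_i\delta_i^2\,\frac{t_i(t_i-\rho_i)}{1-t_i^2}.$$
Take $\alpha_k=(\phi_k+\omega_k\gamma_k\,k\cdot\delta)/(1+\omega_k)$, which is bounded. On the pairs being counted, $\Xi=N(2\alpha\cdot\phi+o(1))$. Tilting by $e^\Xi$ therefore extracts the factor $\exp(\frac12\operatorname{Var}\Xi-2N\alpha\cdot\phi)$. Its exponent is $-|\phi|^2$ plus the expression in braces in $\Phi$.

Tilting does not change the maximum of the gradient density. Outside a bounded number of rows and columns, the Euclidean Hessians are uncorrelated with $\Xi$ and with both gradients. So Lemma 3.2(a) and Cauchy-Schwarz bound the contribution of the determinants by $e^{2N(\Psi+o(1))}$. Adding the exponents proves (a) for $t\ge\eta$. For $|t|\le\eta$, use the coefficients $\alpha_k$ and $t_i\delta_i$ chosen at $t=\eta$; the exponent changes by $o(1)$.

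(b) For any finite measure on unit vectors, the mean inner product of two independent samples is non-negative. Consequently
$$\text{pairs with }t\ge-\eta\text{ carry at least a fraction }\eta/2\text{ of the product measure.}\tag{5.7}$$
It therefore suffices to treat such pairs. Take $y\perp y'$ and $b=0$. Then $W(x)W(x')$ is the normalised density of $(\nabla_xF(w),\nabla_xF(w'))$ at zero given $f$. Repeat the argument above without determinants and without integrating over $y,y'$. The components of $g$ now have $\omega_k=0$ and $\alpha_k=\phi_k$, so (5.3) determines the value of $\Xi$. ∎

The next lemma compares $\Phi$ with the function $U$ that governs the mean. Put
$$z_1=\zeta\,\frac{1-\rho_1^2}{1-t^2},\qquad z_2=\frac{1-\rho_2^2}{1-s^2}.$$

**Lemma 5.2.** *Let $0<t,s<1$ and suppose $A_z+B\succ0$. Define $\mu$ by $(\epsilon\mu_1,\mu_2)^T=(A_z+B)^{-1}v$, and set*
$$X_k=\gamma_k\,k\cdot\mu,\qquad D_k=\gamma_k\sum_ik_i\mu_i\frac{\rho_i-t_i}{2t_i},\qquad\Gamma=\sum_k\frac{1-\omega_k}{1+\omega_k}\Big(\phi_k-X_k+\frac{2\omega_k}{1-\omega_k}D_k\Big)^2 .$$
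*Then*
$$2\Phi(t,s)\le|\phi|^2+\kappa\log\zeta-U(z)-\Gamma=-2\Sigma_\circ+\Omega-U(z)-\Gamma.$$

*Proof.* We first show that, for $\omega=\omega_k$,
$$\sum_ik_i\frac{1-t_i^2}{t_i^2+\omega}\le\frac{1-\omega}\omega.\tag{5.8}$$
Write $\omega=e^{-\ell}$ and $\varphi(x)=(1-e^{-2x})/(e^{-2x}+\omega)$. The claim is that $\sum_j\varphi(x_j)\le\varphi(\ell)$ for certain $x_j>0$ with sum $\ell$. Now $\varphi(x)$ is a positive multiple of $\tanh(x-\ell/2)+\tanh(\ell/2)$. It vanishes at $0$, is convex on $[0,\ell/2]$, and satisfies $\varphi(x)+\varphi(\ell-x)=\varphi(\ell)$. If every $x_j\le\ell/2$, then $\varphi(x_j)\le x_j\varphi(\ell)/\ell$. If $x_1>\ell/2$, superadditivity gives $\sum_{j\ne1}\varphi(x_j)\le\varphi(\ell-x_1)$. This proves (5.8).

By Cauchy-Schwarz and (5.8),
$$\sum_k\frac{2\omega_k}{1-\omega_k}D_k^2\le\sum_i\hat A_i\mu_i^2\,\frac{(t_i-\rho_i)^2(t_i+\rho_i)}{2t_i(1-t_i^2)}.$$
Choose $\delta_i=\mu_i(t_i+\rho_i)/(2t_i)$, so that $\gamma_k\,k\cdot\delta=X_k+D_k$. Apply the identity
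$$\frac{2\omega}{1+\omega}(P-D)^2=P^2+\frac{2\omega}{1-\omega}D^2-\frac{1-\omega}{1+\omega}\Big(P+\frac{2\omega}{1-\omega}D\Big)^2$$
with $P=\phi_k-X_k$. Twice the expression in braces in $\Phi$ is then at most
$$\sum_k(\phi_k-X_k)^2+\sum_i\hat A_i\mu_i^2\,\frac{t_i^2-\rho_i^2}{1-t_i^2}-\Gamma .$$
With $E=\operatorname{diag}(\epsilon,1)$ we have $\sum_k\gamma_k^2kk^T=EBE+\operatorname{diag}(\hat A)$. By (5.2), the last display therefore equals
$$|\phi|^2-2v^TE\mu+\mu^TE(A_z+B)E\mu-\Gamma=|\phi|^2-R(z)-\Gamma.$$
Adding the logarithmic terms completes the proof. ∎

### 5.3 Orthogonal generators

**Lemma 5.3.** *We have $\Phi(t,0)\le0$ for all $t\in(0,1)$ in Setting II, and also in Setting I if $Su^2\le E_0^2$.*

*Proof.* In Setting I, take $b=0$ and let $s\to0$ in Lemma 5.2, so that $z_2\to1$. By (4.1),
$$\frac2\kappa\Phi(t,0)\le\frac{Su^2(z_1-1)}{S(z_1-1)+p}-\log z_1\le0 .$$

In Setting II put $\iota=\lambda/\beta_1=\chi/(c^2Y)\in(0,1)$ and $\nu_j=\xi_j\beta_1^2$. Then $\hat A_1\beta_1^2=1/\iota$ and $\nu_2=\tau/2$. Since $c^2(1-\iota)\ge c^2-\chi\ge\epsilon(z_0-1)$, we have
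$$(j+1)\nu_{j+1}=(p-j)\epsilon c^{-2}\nu_j\le\tau(1-\iota)\nu_j\qquad(j\ge2).\tag{5.9}$$
Thus $\sum_{j\ge2}j\nu_j\le e^\tau-1$, and for $p=3$ the sum is at most $\tau+\tau^2/2$. By (4.2) it is at most one in every case. Hence
$$\varrho:=\rho_1/t=\iota\sum_{j\ge2}j\nu_jt^{j-2}\in[\iota\tau,\iota].$$

Take $\delta_1=\sqrt\kappa\lambda\vartheta$ with $\vartheta\in[0,1]$. The expression in braces in $\Phi$, divided by $\kappa t^2$, is
$$\sum_{j\ge2}\frac{\nu_jt^{j-2}}{1+t^j}\big(1-\iota+j\iota(1-\vartheta)\big)^2+\frac{\iota\vartheta^2(1-\varrho)}{1-t^2}.\tag{5.10}$$
Here $t^{j-2}/(1+t^j)\le1/(1+t^2)$. The $j$-th square is at most $(1+\frac\iota{1+\iota})^{2(j-2)}\le(1+2\iota)^{j-2}$ times the square with $j=2$. By (5.9), the sum in (5.10) is therefore at most
$$\frac{\bar\tau(1+\iota-2\iota\vartheta)^2}{2(1+t^2)},\qquad\text{where }\frac1{\bar\tau}=\frac1\tau-\frac{(1-\iota)(1+2\iota)}3 .$$
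Moreover,
$$\frac1{\bar\tau}\ge1+\iota^2\,\frac{1-\tau}{1+\tau}\ge1+\frac{(\iota-\varrho)^2}{1-\varrho^2}.\tag{5.11}$$
The second inequality follows from the range of $\varrho$. The first is hardest at $\tau=5/7$, where it reads $1+\iota-\frac32\iota^2\le\frac65$, and the left side never exceeds $\frac76$.

Since $1-\varrho\ge\bar\tau(1-\iota)$, the resulting bound on (5.10) is minimised at some $\vartheta\in[0,1]$. Its minimum satisfies
$$\frac{(1+\iota)^2}{2(1+t^2)/\bar\tau+4\iota(1-t^2)/(1-\varrho)}\le\frac{1-\varrho^2}{2-(1+\varrho^2)t^2}\le\frac1{2t^2}\log\frac{1-\varrho^2t^2}{1-t^2}.$$
After clearing denominators, the first inequality is affine in $t^2$. At $t=0$ it is (5.11), and at $t=1$ it is $\bar\tau(1+\iota)^2\le4$. The second inequality is $\log x\ge2(x-1)/(x+1)$ for $x\ge1$. Hence $\Phi(t,0)\le0$. ∎

### 5.4 Nearby generators

In this subsection we fix $L\ge1$ and assume
$$p\le q^L,\qquad\sigma\ge1/L,\qquad\Sigma^{\rm typ}(a,b)>0 .$$
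Constants may depend on $\kappa$ and $L$, but not on $p,q,\sigma,a,b$. Since $A+B\succ0$, we have $A_z+B\succeq A_z-A$. Taking $z=(p\log q,q\log q)$ in (3.3) and $z=p\log q$ in (4.1) gives, for large $q$,
$$a^2+b^2\le C\log q,\quad\Omega\le\kappa\log p+\kappa'\log q+C\log\log q,\quad E_0^2\le\log p+C\log\log q.\tag{5.12}$$

**Lemma 5.4.** *For every $K$, if $q$ is large enough in terms of $\kappa$, $L$ and $K$, then $\Phi(t,s)\le-\min(\frac12,\Sigma_\circ)$ whenever $q(1-s)\le4K$.*

*Proof.* Constants may now also depend on $K$. Suppose the bound fails at $(t,s)$. We have $z_2\ge\sum_{j=0}^{q-2}s^{2j}\ge q/C$.

*Preliminary bounds.* In Setting I, taking $\delta=0$ gives $2\Phi\le2t^p(a^2+b^2)-\kappa'\log z_2$. So $t^p\ge1/C$, and then $z_1\ge\sum_{j=0}^{p-2}t^{2j}\ge1+p/C$.

In Setting II we have $\epsilon\le1/z_0$, so $p\epsilon\le C$ and $r^p\ge c^{2p}\ge1/C$. If $\rho_1\le t$ then $z_1\ge z_0$. Otherwise (5.6) gives $z_1\ge\sum_{j=0}^{p-2}r^j$. Again $z_1\ge1+p/C$.

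In both settings Lemma 5.2 therefore applies, and
$$\sigma p\epsilon|\mu_1|+\sigma q|\mu_2|\le C\sqrt{R(z)},\qquad U(z)+\Gamma<\Omega.\tag{5.13}$$
In Setting II, (5.9) and $\sigma^2\lambda^2p\epsilon\le\hat A_1\lambda^2=\iota$ show that
$$\sum_j\phi_{(j,0)}^2\le C,\qquad\sum_j\big(\phi_{(j,q)}-\sqrt{\xi_j}\,b\big)^2\le1,\qquad|\phi|^2\le b^2+C.$$
Using $\zeta\le1/\epsilon$ there, and $u<E_0$ in Setting I, we obtain in both settings
$$|\phi|^2+\kappa\log\zeta\le b^2+\kappa\log p+\log_+\frac1{p\epsilon}+C\log\log q.\tag{5.14}$$

*Comparison with $\mathcal D$.* Put $d_1=p\epsilon(1-t)$, $d_2=q(1-s)$, $d=d_1+d_2\le C$ and $\nu=d_2/d_1$. The point
$$z^*=(p-1+p\varpi\nu,\ q-1+q/\nu)$$
lies in $\mathcal D$. From (5.6), the inequality $1-e^{-x}\ge xe^{-x}$ and the bound $1-\rho_i\le Cd$, we get
$$z_1\ge z_1^*e^{-2d}\,\frac{1+\rho_1}{1+t}\ge z_1^*e^{(1-t)/2-Cd},\qquad z_2\ge z_2^*e^{-2d}.\tag{5.15}$$
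Thus $e^{Cd}z\in\mathcal D$. As $R$ decreases in each coordinate, $\Omega\le U(z)+Cd$, and (5.13) gives
$$\Gamma<Cd.\tag{5.16}$$
Combining $U(z)<\Omega$ with (5.12) and (5.15) also gives
$$R(z)+\log(1+\nu)\le C\log\log q.\tag{5.17}$$

Next we show that
$$p\epsilon(1+\nu)^2\ge1/C.\tag{5.18}$$
We have $d(1+\nu)=p\epsilon(1+\nu)^2(1-t)$. If (5.18) failed for a large enough $C$, then (5.15) would give
$$z_1-p+1\ge p\varpi\nu\Big(1+\frac{1-t}4\Big),\qquad z_2-q+1\ge\frac q\nu\Big(1-\frac{1-t}8\Big).$$
This places $z$ in $\mathcal D$, contradicting $U(z)<\Omega$.

Now Lemma 5.2, together with (5.14), (5.17) and (5.18), gives
$$-1<2\Phi\le b^2-\kappa'\log q+C\log\log q.$$
Hence $b^2\ge\frac12\kappa'\log q$.

*The remainder $\Gamma$.* We select one component $k$.

- In Setting I take $k=(p,q)$.
- In Setting II with $\nu\ge1$ take $k=(0,q)$. Here $\xi_0\ge1/C$ and $d\le2d_2$.
- In Setting II with $\nu<1$ take $k=(1,q)$. Here $p\epsilon\ge1/C$ and $\xi_1\ge1/C$ by (5.18), and $d\le C(1-t)$.

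In each case $|\phi_k|\ge|b|/C$ and $1-\omega_k\ge d/C$. Also $|\rho_i-t_i|\le C(1-\omega_k)$ whenever $k_i\ne0$. By (5.13) and (5.17), both $X_k$ and $\omega_kD_k/(1-\omega_k)$ are $O(\sqrt{\log\log q})$. This component alone gives $\Gamma\ge d\log q/C$, which contradicts (5.16) for large $q$. ∎

## 6 The asymptotic complexity

We first find the typical size of $Z$. No assumption on the depths is needed for this.

**Lemma 6.1.** *In either setting, it is overwhelmingly likely that*
$$Z\ge e^{-N(a^2/2+\kappa I_\circ+o(1))}.\tag{6.1}$$
*Moreover $u_*<E_0$, and $I$ vanishes precisely on $[-u_*,u_*]$.*

*Proof.* It suffices to obtain (6.1) with probability $e^{-No(1)}$. To see this, apply that weaker statement with a tolerance much smaller than $\eta$, and discard the event $\max|\nabla f|>C$, which has probability at most $e^{-N}$. By Gaussian isoperimetry, the coefficients of $f$ are overwhelmingly likely to lie within $\eta\sqrt N/C$ of the remaining set. For large $C$, a perturbation of this size moves each $h_k$ and $\nabla f$ by at most $\eta/2$, uniformly on the sphere. It changes $W$ by a factor $e^{No(1)}$, so (6.1) follows.

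Lemmas 5.1(b) and 5.3, equation (5.4) and the Paley-Zygmund inequality now prove (6.1) in Setting II, and in Setting I when $Su^2\le E_0^2$. At $u=u_*$ we have $I_\circ=0$ in both settings, so the transfer principle gives (6.1) in Setting I there too.

In Setting I, weighting by $W(x)$ produces the law of Lemma 4.1. Hence, for every $c$,
$$\mathbb E\big[Z\,1\{\max|f|\le\sqrt\kappa E_0+\eta\}\big]\le e^{-N(a^2/2+\kappa I_c(u)-o(1))}.$$
So (6.1) in Setting I forces $I(u)=0$. In particular $I(u_*)=0$, and thus $u_*<E_0$, for every $S>1$.

It remains to treat $u<u_*$ with $Su^2>E_0^2$. By continuity there is $S'\in(1,S)$ with $u\sqrt{S/S'}=u_*(S')$. Put $\alpha=S'/S$ and $a'=a/\sqrt\alpha$, and define
$$\mathcal Z_{a,S}(f)=\int W(x)\,e^{N(af(x)-a^2/2)}\,dx .$$
The integrand is the likelihood ratio that shifts $f(x)$ by $a$ and multiplies the variance of $\nabla f(x)$ by $1-1/S$. Consequently, for an independent copy $f'$ of $f$,
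$$\mathcal Z_{a,S}(f)=\mathbb E\big[\mathcal Z_{a',S'}(\sqrt\alpha f+\sqrt{1-\alpha}\,f')\mid f\big].$$
For every $\delta>0$, the case already proved gives $\mathcal Z_{a',S'}\ge e^{-N\delta}$ with probability tending to one. The same therefore holds for $\mathcal Z_{a,S}$. The part of $\mathcal Z_{a,S}$ coming from $|f-a|>\eta$ has mean at most $2e^{-N\eta^2/2}$, and (6.1) follows. ∎

We can now prove the main theorem. With $\Sigma$ and $I$ given by (3.3) and (4.3), and $\Sigma^{\rm typ}(a,b)=\Sigma(a,b)-\kappa I(a/\sqrt\kappa)$, put
$$\Theta^{\rm typ}=\sup_{\mathcal Q}\Sigma^{\rm typ},\qquad\Theta_0^{\rm typ}=\sup_{\mathcal Q\cap\mathcal W}\Sigma^{\rm typ}.$$

**Theorem 6.2.** *Let $\kappa\in(0,1)$.*

*(i) Let $p,q\ge3$, $\sigma>0$ and $u_D,u_G\in\mathbb R$. For every $\delta>0$ and all fixed $k_D,k_G$, with probability tending to one,*
$$C_N\le e^{N(\Theta^{\rm typ}+\delta)},\qquad C_{N,k_D,k_G}\le e^{N(\Theta_0^{\rm typ}+\delta)}.$$
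*In particular each count is zero with probability tending to one if its rate is negative.*

*(ii) For every $L\ge1$ there is $q_0=q_0(\kappa,L)$ with the following property. If $q\ge q_0$, $3\le p\le q^L$ and $\sigma\ge1/L$, then for all $u_D,u_G\in\mathbb R$, in probability,*
$$\frac1N\log(1+C_N)\to\max(\Theta^{\rm typ},0),\qquad\frac1N\log(1+C_{N,0,0})\to\max(\Theta_0^{\rm typ},0).$$

*Proof of (i).* With probability tending to one, $\max|f|\le\sqrt\kappa E_0+\eta$ and $\max|g|\le C$. Insert the indicator of this event into the Kac-Rice formula for critical points with $(f,g)\approx(a,b)$. Given $\nabla F(w)=0$ and the two values, $f$ has the law in Lemma 4.1. Hölder's inequality, with a high moment of the determinant bounded by Lemma 3.2(a), shows that for every $c$ the truncated mean is at most
$$\exp N\big(\Sigma(a,b)-\kappa I_c(a/\sqrt\kappa)+o(1)\big).$$
Cover the relevant compact set of $(a,b)$ by finitely many such boxes and apply Markov's inequality. As in Lemma 3.3, bounded indices confine $(a,b)$ to any given neighbourhood of $\mathcal W$. Finally, $\Sigma^{\rm typ}$ is continuous as a map into $[-\infty,\infty)$, and $\overline{\mathcal Q}\cap\overline{\mathcal W}$ is the closure of $\mathcal Q\cap\mathcal W$. Passing to closures therefore does not change the suprema. ∎

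*Proof of (ii).* Fix $(a,b)$ with $\Sigma^{\rm typ}(a,b)>0$. By (i), it suffices to find $e^{N(\Sigma_\circ-o(1))}$ critical points with $(f,g)=(a,b)+o(1)$, which must be Nash equilibria if $(a,b)\in\mathcal W$. We may assume $a\ge0$, by the symmetry $(f,g)\mapsto(-f,-g)$; on $\mathcal W$ this is automatic. Work in the appropriate setting of Section 5, and write $\mathbb E_g$ for expectation given $f$. Every assertion about $f$ below is overwhelmingly likely.

**Step 1: the points to be counted.** Put $\Delta_x=|\det\nabla^2F(w)|\,1\{g(w)\approx b\}$. Its law given $f$ does not depend on $y$. Let $\mathcal A'$ consist of those $x\in\mathcal A$ with
$$|\nabla f(x)|^2\le3p\sigma^2,\qquad\mathbb E_g\Delta_x\ge e^{N(\Psi-b^2/2-o(1))},\qquad\mathbb E_g\Delta_x^2\le e^{N(2\Psi-b^2/2+o(1))}.\tag{6.2}$$
Under $\tilde{\mathbb P}$ we have $\nabla f=-\sigma\nabla_xg$. The mean of $\nabla_xg$ has squared norm at most $p+o(1)$, and its covariance is at most $p/N$ times the identity. So the first condition is overwhelmingly likely under $\tilde{\mathbb P}$. The second is controlled by Lemma 3.2(b), and the third by Lemma 3.2(a) and Markov's inequality. Choose the $o(1)$ terms in (6.2) large enough. Then (5.4), Markov's inequality and Lemma 6.1 show that $\int_{\mathcal A'}W$ also obeys (6.1).

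Let $M$ be the mean number, given $f$, of critical points with $x\in\mathcal A'$ and $g\approx b$. Since $\nabla g(w)$ is independent of $\Delta_x$,
$$M=e^{N(K_0+o(1))}\int_{\mathcal A'}W(x)\,\mathbb E_g\Delta_x\,dx\ge e^{N(\Sigma_\circ-o(1))}.\tag{6.3}$$
Call such a point *good* if it has three further properties:

- $h=\phi+o(1)$ there;
- no other critical point lies within distance $N^{-4}$;
- if $(a,b)\in\mathcal W$, it is a Nash equilibrium.

Let $\mathcal N$ be the number of good points. We claim that $\mathbb E_g\mathcal N=(1-o(1))M$.

For the first property this follows from (5.5), (6.3) and Markov's inequality, provided its tolerance tends to zero slowly enough with $\eta$.

For the second, condition on $f$, $g(w)$ and $\nabla g(w)$. The Hessian then has independent Gaussian entries of variance at least $1/(CN)$, and its determinant is at most quadratic in each. Equivalence of norms on quadratic polynomials bounds the mean absolute value of each cofactor by $C\sqrt N\,\mathbb E|\det|$. Also $|\det|$ is at most the least singular value times the sum of the absolute cofactors. So points with least singular value below $N^{-3}$ contribute $O(N^{-1/2}M)$. The others are $N^{-4}$-isolated unless $\|F\|_{C^3}>\sqrt N$. That event has probability at most $e^{-N^2/C}$. It is negligible, because Bézout's theorem allows at most $C^N$ non-degenerate critical points.

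For the third property, by (5.5) it suffices that neither diagonal block of the Euclidean Hessian has an outlier on the relevant side under $\tilde{\mathbb P}$. Both blocks are GOE matrices, except for the discriminator block in Setting II. Divide that block by $\sqrt{\kappa B_{11}}$, and put $\alpha^2=\tau c^{2p-4}/S<1$. The result is a GOE matrix with edge $2$, bordered by an independent row in the meridian direction $n=\sqrt\epsilon x_0-c\hat x$.

For a unit vector $e\perp x,x_0$, the covariance of $\partial_n\partial_eF(w)$ with $\partial_ef(x_0)$ in the unconditioned model is $p(p-1)c^{p-2}\sqrt\epsilon/N$. The variance of $\partial_ef(x_0)$ given $\partial_eF(w)$ is $p(1-\chi)/N$. So the bordering row is centred and isotropic, with squared norm concentrated at $1-\alpha^2/Y$.

To find the corner entry, note that a sum over all $j\ge0$ with targets $\sqrt{\xi_j}$ times an affine function of $j$ shifts the field by $(x\cdot x')^{p-1}$ times a linear form in $x'$. Such a shift has no tangential second derivative at $x$. The mean corner entry therefore comes only from $f(x_0)$ and the omitted terms $j=0,1$. Up to $o(1)$ it is
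$$B_{11}^{-1/2}\,\partial_n^2\Big[(pm_0-\theta)(x_0\cdot x')^p-\frac{pm_0c}{\sqrt\epsilon}(x_0\cdot x')^{p-1}(\hat x\cdot x')\Big]_{x'=x}=\alpha\Big(1+\frac1Y\Big).$$
Above the edge, the Stieltjes transform of the semicircle law is less than one. So at any fixed point above $2$, the limiting Schur complement exceeds
$$2-\alpha(1+1/Y)-(1-\alpha^2/Y)=(1-\alpha)(1-\alpha/Y)>0 .$$
It is thus overwhelmingly likely that there is no outlier, with a rate independent of $\eta$. This proves the claim.

**Step 2: pairs with distant generators.** Here constants depend only on $\kappa$ and $L$. Let $\mathcal J(w)$ be the standard Gaussian vector formed from the value, gradient and tangential Euclidean Hessian of $g$ at $w$. For $q\ge16$, the cross-covariance of $\mathcal J(w)$ and $\mathcal J(w')$ has operator norm at most
$$C|s|^{q-4}\big(1+q(1-s^2)\big)^2\le C'|s|^{q/2}=:\varrho.$$
Indeed, $\mathcal J(w)$ involves only symmetric $q$-tensors of degree at most two in $y^\perp$. Split these according to their degree $i\le2$ in the directions orthogonal to both $y$ and $y'$. What remains are the unit symmetric tensors $\binom{q-i}j^{1/2}y^{q-i-j}y_\perp^j$, with $j\le2-i$, in the plane of $y$ and $y'$. The binomial theorem bounds their inner products with the corresponding tensors for $y'$ as stated.

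Suppose $\varrho\le1/2$. We may write each of $\mathcal J(w),\mathcal J(w')$ as $\sqrt\varrho$ times a standard Gaussian vector plus $\sqrt{1-\varrho}$ times its own independent noise. Given $f$, the one-point Kac-Rice density is the expectation of $\delta(\nabla F(w))\Delta_x$. By Cauchy-Schwarz, the two-point density is at most the product of the $L^2$ norms of the two noise-averaged integrands.

Each squared norm factorises. Relative to its squared mean, the delta function contributes
$$(1-\varrho^2)^{-(N_D+N_G-2)/2}\exp\Big(\frac\varrho{1+\varrho}\cdot\frac{N|\nabla f(x)|^2}{p\sigma^2}\Big)\le e^{4N\varrho}.$$
The noise average is a contraction from $L^{1+\varrho}$ to $L^2$ [Nel73]. By Hölder's inequality and (6.2), the factor $\Delta_x$ therefore contributes at most
$$\frac{\|\Delta_x\|_{1+\varrho}^2}{\|\Delta_x\|_1^2}\le\Big(\frac{\mathbb E_g\Delta_x^2}{(\mathbb E_g\Delta_x)^2}\Big)^{2\varrho}\le e^{N\varrho(b^2+1)}.$$
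So the two-point density is at most $e^{N\varrho(b^2+5)}$ times the product of the one-point densities.

By (5.12) there is $K=K(\kappa,L)$ such that, for large $q$,
$$q(1-|s|)\ge K\quad\Longrightarrow\quad\varrho\le\tfrac12\ \text{ and }\ \varrho(b^2+5)\le-\tfrac{\kappa'}4\log(1-s^2).$$
For $1-s^2\le q^{-1/2}$, compare $Ce^{-K/2}\log q$ with $\frac{\kappa'}8\log q$. Otherwise use $|s|^{q/2}\le s^2e^{-\sqrt q/8}$.

The one-point density does not depend on $y$, and $s$ has density at most $\sqrt N(1-s^2)^{(N_G-3)/2}$. Hence the part of this range with $|s|>N^{-1/3}$ contributes $o(M^2)$. For $|s|\le N^{-1/3}$ we have $N\varrho\to0$. So, given $f$, the expected number of pairs with $q(1-|s|)\ge K$ is at most $(1+o(1))M^2$.

**Step 3: the remaining pairs.** Let $Q$ count the ordered pairs of good points, equal or not, with $t\ge-\eta$ and $q(1-s)\le4K$. Lemmas 5.1(a) and 5.4, together with (5.5) for the diagonal, give
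$$\mathbb EQ\le\exp N\big(2\Sigma_\circ-\min(\tfrac12,\Sigma_\circ)+o(1)\big).$$
By (6.3) and Markov's inequality, $\mathbb E_gQ/M^2$ is exponentially small.

Fix a good point $w$ and a sign. The good points $w'$ with $\pm y\cdot y'>1-K/q$ have mutual generator overlaps at least $1-4K/q$. By (5.7) there are at most $\sqrt{2Q/\eta}$ of them. Combining this with Step 2 gives
$$\mathbb E_g\mathcal N^2\le(1+o(1))M^2+2\sqrt{2/\eta}\,\big(\mathbb E_g\mathcal N^2\cdot\mathbb E_gQ\big)^{1/2}.$$
Hence $\mathbb E_g\mathcal N^2\le(1+o(1))M^2$. By Step 1 and Chebyshev's inequality, $\mathcal N\ge M/2$ with conditional probability tending to one.

With (6.3), this proves the lower bound in Setting I. In Setting II, fix $\delta>0$ and take $\eta$ small. We have shown that $f$ is overwhelmingly likely to have the following rotation invariant property: given $f$, the required count exceeds $e^{N(\Sigma_\circ-\delta)}$ with probability at least $1-\delta$. The transfer principle completes the proof. ∎

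## 7 Implications

### 7.1 When the mean is representative

Assume the hypotheses of Theorem 6.2(ii), and suppose that $\sup_{\mathcal Q}\Sigma>0$. By Lemma 6.1, the typical and mean rates of $C_N$ agree if and only if $\Sigma$ has a maximiser over $\overline{\mathcal Q}$ with $|a|\le\sqrt\kappa u_*$. The threshold $u_*$ depends only on $p$ and $\sigma$. For $p=3$ and $\sigma=1$ it is about $1.42$, while $E_0$ is about $1.657$.

The disagreement does occur. Fix $p$, $\kappa$, $\sigma$ and loss levels with
$$\sqrt\kappa\,u_*<-(u_D+u_G)<\sqrt\kappa\,E_0.$$
On $\mathcal Q$ we have $a>-(u_D+u_G)$, so $I$ is bounded below there by a positive constant. On the other hand, (3.3) gives
$$2\Sigma(a,b)\ge\kappa'\log(q-1)-a^2-b^2.\tag{7.1}$$
For large $q$ it follows that $0<\Theta^{\rm typ}<\sup_{\mathcal Q}\Sigma$. There are exponentially many critical points, but exponentially fewer than the mean. The proof of Theorem 6.2 shows that a single band around a global minimiser of $\ell^{(D)}$ already attains the typical rate.

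### 7.2 Effect of the noise scale on Nash equilibria

**Corollary 7.1.** *(a) Let $p,q\ge3$, and suppose that*
$$\sqrt{1+\sigma^2}\,E_\infty(p)+\sigma\sqrt{\kappa'/\kappa}\,E_\infty(q)\ge E_0 .$$
*Then, for any fixed $(k_D,k_G)$, with probability tending to one there is no critical point with these indices, at any loss. In particular there is no local Nash equilibrium.*

*(b) Fix $p\ge3$, $\kappa$ and $\sigma$. Let $\sigma_*$ be the positive solution of*
$$\sqrt{1+\sigma_*^2}\,E_\infty(p)+2\sigma_*\sqrt{\kappa'/\kappa}=E_0.$$
*For all sufficiently large $q$, the mean number of local Nash equilibria is exponentially large. With probability tending to one, their actual number is exponentially large if $\sigma<\sigma_*$, and zero if $\sigma>\sigma_*$.*

*Proof.* With probability tending to one the losses are $O(\sqrt N)$ everywhere, so we may take $u_D$ and $u_G$ large. The left side in (a) is the infimum of $a/\sqrt\kappa$ over $\mathcal W$. If it is at least $E_0$, then $\Theta_0^{\rm typ}=-\infty$ and Theorem 6.2(i) applies.

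For (b), the statement about the mean follows from Lemma 3.3 and (7.1). As $E_\infty(q)\uparrow2$, the case $\sigma>\sigma_*$ follows from (a). If $\sigma<\sigma_*$, there is a point $(a,b)$ with $a<\sqrt\kappa E_0$ that lies in $\mathcal W$ for every $q$. There $I$ is finite and does not depend on $q$. So (7.1) and Theorem 6.2(ii) give the claim. ∎

The plots of low-index critical points in [BKMN21] use $p=q=3$, $\kappa=0.9$ and $\sigma=1$. For these depths and this size ratio, the condition in (a) holds for all $\sigma\ge0.05$. At those parameters, the model defined in Section 2 typically has no critical points of bounded indices.

## 8 Conclusions and outlook

We have computed the typical number of critical points, and of local Nash equilibria, in the interacting spin glass model with a deep generator. The mean is accurate until the discriminator's loss on real data passes an explicit threshold. Beyond it, the count is governed by the neighbourhood of the ground state and falls short of the mean by the factor $e^{-N\kappa I}$.

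The upper bound and Lemma 6.1 hold at all depths $p,q\ge3$. The matching lower bound needs $q\ge q_0$, which enters only in Lemma 5.4 and in Step 2 of the main proof, and we have not made $q_0$ explicit. We do not know whether the formula is exact for all $q\ge3$. For prescribed nonzero indices we have only an upper bound. The typical complexity of the variant with covariance $(x\cdot x'+y\cdot y')^{p+q}$ also remains open.
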